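# Finite Axiomatizations for Combinations of Local Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local property, such as transitivity at the current world, can be represented in modal logic by a constant that is true exactly where the property holds. Balbiani, van der Hoek and Kuijer gave finite axiomatizations, without special inference rules, for seven such properties taken separately and for two pairs. They left open how to treat combinations in general. We settle this for their six single-agent properties: reflexivity, symmetry, transitivity, Euclidicity, density and functionality. A combination of these is finitely axiomatizable over **K** if and only if no agent has all three of symmetry, transitivity and density. For one agent, a single table of axioms yields strongly complete systems for 56 of the 64 combinations, and the other eight have no finite axiomatization. We also compute finite axiomatizations for all finite sets of local path inclusions, an infinite class that contains their seventh property, superset.

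## 1 Introduction

Assumptions about knowledge, belief or time are commonly built into a modal logic by restricting its models. Truthfulness, for instance, amounts to reflexivity of the accessibility relation, and positive introspection to transitivity. Such a restriction governs every world, so it cannot describe an agent who happens to be introspective but is not known to be so.

Van Ditmarsch, van der Hoek and Kooi [3, 4, 5] therefore proposed to add a constant $\vartheta$ that is true at precisely those worlds where a first-order property $\Theta$ holds. Their proof systems can be combined freely, but they rely on an inference rule with fresh atoms and arbitrarily deep modal contexts.

Balbiani, van der Hoek and Kuijer [1] showed that, for seven familiar properties, at most one short introduction axiom is needed instead. They also observed that their systems cannot simply be joined, because local properties interact. They treated two pairs, and left open how to find the axioms for other combinations and how to generate axioms for large classes of properties.

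Our main result settles the first question for the six properties of [1] that concern a single relation.

**Theorem 1.** *For each of finitely many agents $a$, let $C_a$ be a set of local properties of $R_a$, chosen from reflexivity, symmetry, transitivity, Euclidicity, density and functionality. Consider the models in which the constant for each chosen property is true exactly where that property holds.*

1. *If no $C_a$ contains all of symmetry, transitivity and density, then the finite system of Section 5 is sound and strongly complete for these models.*
2. *Otherwise, no extension of **K** by finitely many axiom schemata is sound and complete for them.*

Of the 63 nonempty combinations for one agent, eight are treated in [1]. Theorem 1 axiomatizes 47 more, and shows that for the remaining eight the method of [1] cannot be generalized. We also address the second question, by generating axioms for every finite set of properties of the form "each world reached along $b_1\cdots b_k$ is an $a$-successor" (Theorem 2). Between them, the two theorems cover every case treated in [1].

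Section 2 fixes terminology and Section 3 recalls the existing axiomatizations. Section 4 proves the negative half of Theorem 1, and Section 5 the positive half. Path inclusions are the subject of Section 6.

## 2 Preliminaries

### 2.1 Modal logic

We use the standard language, relational semantics and proof system **K** [2], with additional propositional constants. Until Section 5.4 there is one agent. Substitution applies to atoms and not to constants. A *marked frame* is a frame together with an extension for each constant. A logic is *finitely axiomatizable* if it is obtained from **K** by adding finitely many schemata and no rules.

We write $R(w)$ for the set of successors of $w$, and say that $w$ *sees* them. A *midpoint* of an edge $w\to z$ is a world $y$ with $w\to y\to z$. A *clique* is a set $Q$ with $Q\times Q\subseteq R$. Reachability refers to nonempty paths. An *$\alpha$-world* is a world that satisfies the formula $\alpha$, and we speak of $\alpha$-successors and $\alpha$-predecessors in the same way.

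**Definition 1.** A *cover* of a model $M$ is a model $N$ with a surjection $v\mapsto\bar v$ onto $M$ that preserves the values of atoms and constants, and maps the successors of each $v$ onto $R(\bar v)$.

A cover is a special kind of bisimulation, so $v$ and $\bar v$ satisfy the same formulas. We call the worlds of $N$ *nodes*. The node $v$ lies *over* its *original* $\bar v$, and is an *$\alpha$-node* if $\bar v\models\alpha$.

### 2.2 Local properties

The six properties, and the schemata that locally define them, are as follows.

| $X$ | $\Theta_X(w)$ | $\varphi_X$ |
|---|---|---|
| ref | $w\in R(w)$ | $\Box\varphi\to\varphi$ |
| sym | $w\in R(x)$ for all $x\in R(w)$ | $\varphi\to\Box\Diamond\varphi$ |
| tr | $R(x)\subseteq R(w)$ for all $x\in R(w)$ | $\Box\varphi\to\Box\Box\varphi$ |
| Euc | $R(w)\subseteq R(x)$ for all $x\in R(w)$ | $\Diamond\varphi\to\Box\Diamond\varphi$ |
| dense | every edge from $w$ has a midpoint | $\Diamond\varphi\to\Diamond\Diamond\varphi$ |
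| func | $w$ has at most one successor | $(\Diamond\varphi\wedge\Diamond\psi)\to\Diamond(\varphi\wedge\psi)$ |

We call $w$ reflexive, symmetric, and so on, when it has the corresponding property. A *combination* is a subset $C$ of the six. Its language has one constant $\vartheta_X$ for each $X\in C$.

**Definition 2.** A model is *nice* if, for all $X\in C$, every $\vartheta_X$-world has the property $\Theta_X$. A world $w$ is *in harmony* if, for all $X\in C$, we have $w\models\vartheta_X$ iff $\Theta_X(w)$. A model is *harmonious* if all its worlds are in harmony.

We write $r,s,t,e,d,f$ for $\vartheta_{\rm ref},\vartheta_{\rm sym},\vartheta_{\rm tr},\vartheta_{\rm Euc},\vartheta_{\rm dense},\vartheta_{\rm func}$, respectively. **If a property is not in $C$, its letter stands for $\bot$.**

## 3 Existing axiomatizations

Both earlier approaches use the *elimination axioms* $\vartheta_X\to\varphi_X$, and so do we. In [5], for locally r-persistent schemata, the converse direction is handled by a rule of the kind studied by Goranko [8]. It replaces an instance of $\varphi_X$ in fresh atoms by $\vartheta_X$, inside any nesting of implications and boxes.

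In [1], the converse direction is handled by $\Box\Box\bot\to\vartheta_{\rm tr}$ for transitivity, by no axiom for reflexivity, and by $\Box\bot\to\vartheta_X$ for the other four. The pair $\{{\rm ref},{\rm tr}\}$ needs nothing more, while $\{{\rm ref},{\rm Euc}\}$ needs $e\to\Box r$. The proofs unravel a nice model and then add edges.

We take from [1] the plan of passing from a nice model to a bisimilar harmonious one. Our use of the word "nice" is slightly weaker, as it does not include the introduction axioms. The new difficulty is that an edge added for one property can accidentally make another property true.

## 4 Case study: symmetry, transitivity and density

Throughout this section, $C$ contains sym, tr and dense.

Suppose that a symmetric world $x$ sees $y_0$, so that $y_0$ sees $x$. If $y_0$ is dense, this edge back has a midpoint $y_1$. If $y_1$ is dense, the edge from $y_1$ to $x$ has a midpoint $y_2$, and so on. All these worlds lie on cycles, and a transitive world on a cycle is reflexive, hence dense. The constraint $t\to d$ thus travels arbitrarily far. To express it, put

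$$\alpha_0=t\to d,\qquad \alpha_{k+1}=d\to\Diamond(\Diamond p\wedge\alpha_k),\qquad \beta_n=(s\wedge p)\to\Box\alpha_n.$$

**Lemma 1.** *Every $\beta_n$ is valid on harmonious models.*

*Proof.* Let $x\models s\wedge p$, and let $Y$ be the set of worlds that are reachable from $x$ and see $x$. Then $R(x)\subseteq Y$. Every member of $Y$ lies on a cycle, so it satisfies $\alpha_0$. Every member also satisfies $\Diamond p$, and every dense member has a successor in $Y$. By induction, each $\alpha_k$ holds throughout $Y$. ∎

We follow a standard pattern for proving non-finite axiomatizability (see, e.g., [9]). We exhibit frames that refute a validity, but that no short formula can tell from legitimate ones.

**Definition 3.** For $n\ge1$, the marked frame $F_n$ has worlds $x,y_0,\dots,y_n,m_0,\dots,m_{n-1}$. Its edges and constants are given below, where $h<n$ and constants outside the language are ignored.

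| World | Successors | True constants |
|---|---|---|
| $x$ | $y_0$ | $\vartheta_{\rm sym},\vartheta_{\rm func}$ |
| $y_h$ | $x,\ m_h,\ y_{h+1}$ | $\vartheta_{\rm dense}$ |
| $m_h$ | $m_h,\ y_{h+1}$ | $\vartheta_{\rm ref},\vartheta_{\rm dense}$ |
| $y_n$ | all worlds | $\vartheta_{\rm tr}$ |

Make $p$ true at $x$ only. Then $y_{h+1}$ is the only $\Diamond p$-successor of $y_h$. Since $\alpha_0$ fails at $y_n$, each $\alpha_k$ with $k\le n$ fails at $y_{n-k}$. So $F_n$ refutes $\beta_n$ at $x$.

**Lemma 2.** *If $\varphi$ has $k$ subformulas and is valid on harmonious models, then it is valid in $F_n$ for all $n>2^{k+1}$.*

*Proof.* Fix a valuation on $F_n$. There are even numbers $i<j<n$ such that $y_i$ and $y_j$ agree on all subformulas of $\varphi$. We build a model $N$ from copies of worlds of $F_n$, each with the atoms and constants of the world it copies.

- The *base* consists of $x$ and the $y_h,m_h$ with $h<j$. Their successors are as in $F_n$, except that edges to $y_j$ are redirected to $y_i$.
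- For $l\in\mathbb N$, *layer $l$* consists of copies $y^l_0,\dots,y^l_n,m^l_0,\dots,m^l_{n-1}$. For $h<n$, the successors of $y^l_h$ are $x,m^l_h,y^l_{h+1}$, and those of $m^l_h$ are $m^l_h,y^l_{h+1}$. The world $y^l_n$ sees the base and all layers $l'>l$.

The successors of a copy of $w$ are copies of exactly the successors of $w$, up to replacing $y_j$ by $y_i$. By induction on subformulas of $\varphi$, every copy of $w$ therefore agrees with $w$ on $\varphi$. Every world has a copy, so it remains to show that $N$ is harmonious.

The world $x$ has one successor, which is irreflexive and sees $x$. So $x$ is symmetric and functional, and has none of the other four properties.

For $h<n$, let $y,m$ be corresponding copies of $y_h,m_h$, and let $y'$ be the successor of $m$ other than itself. Then $y'$ sees $x$ but not $m$. Hence $m$ is reflexive and dense, and has no other property. The edges from $y$ to $x,m,y'$ have midpoints $y',m,m$, so $y$ is dense. Clearly $y$ is neither reflexive nor functional. It is not symmetric, as $m$ does not see it, and not Euclidean, as $x$ is irreflexive. It is not transitive, as $y'$ sees a copy of some $m_{h'}$ other than $m$.

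Finally, $y^l_n$ is transitive, irreflexive and not functional. Its successor $x$ shows that it is neither symmetric nor Euclidean. None of its successors sees $y_0^{l+1}$, so it is not dense. ∎

**Corollary 1.** *If $C$ contains sym, tr and dense, then the logic of harmonious models is not finitely axiomatizable.*

*Proof.* By Lemma 2, any finitely many sound axioms are valid in some $F_n$. Substitution, modus ponens and necessitation preserve validity in $F_n$. So $\beta_n$ is not derivable. ∎

## 5 Axioms for combinations of local properties

### 5.1 The axioms

A property may be forced even when its constant is not in the language. The following abbreviations record the cases that we need.

$$\begin{aligned}
e_0&=e\vee(f\wedge d), &
c_0&=\big(e_0\wedge(t\vee\Diamond f)\big)\vee\big(f\wedge(r\vee(t\wedge\Diamond\Diamond\top))\big),\\
c&=c_0\vee(s\wedge\Diamond c_0), &
\varepsilon&=e_0\vee c,\\
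u&=s\wedge t\wedge\Diamond f, &
\rho&=r\vee(s\wedge\Diamond\varepsilon)\vee(s\wedge t\wedge\Diamond\top).
\end{aligned}$$

Informally, $\rho$ forces reflexivity, $\varepsilon$ forces Euclidicity, and $c$ forces the successors to form a clique that cannot be left.

**Definition 4.** The system $\mathbf K_C$ extends **K** by the elimination axiom and the following introduction axioms for each $X\in C$.

| $X$ | Name | Axiom |
|---|---|---|
| ref | R1 | $\rho\to r$ |
| | R2 | $\varepsilon\to\Box r$ |
| | R3 | $s\to\Box(t\to r)$ |
| sym | S1 | $\Box\bot\to s$ |
| | S2 | $c\to\Box s$ |
| | S3 | $\varepsilon\to\Box(\varepsilon\to s)$ |
| | S4 | $s\to\Box((f\vee\Box t)\to s)$ |
| tr | T1 | $c\to(t\wedge\Box t)$ |
| | T2 | $\varepsilon\to\Box(\Box\varepsilon\to t)$ |
| | T3 | $\Box(\Box\bot\vee(\rho\wedge f))\to t$ |
| | T4 | $(d\wedge\Box(\Box\bot\vee(\varepsilon\wedge\Diamond f)))\to t$ |
| Euc | U1 | $(\Box\bot\vee\varepsilon\vee(s\wedge\Box t)\vee(f\wedge\Box\rho))\to e$ |
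| | U2 | $c\to\Box e$ |
| | U3 | $s\to\Box(\Box t\to e)$ |
| | U4 | $\varepsilon\to\Box(s\to\Box(f\to e))$ |
| func | F1 | $(\Box\bot\vee(\varepsilon\wedge(\Diamond f\vee\Box u)))\to f$ |
| | F2 | $(c\wedge f)\to\Box f$ |
| | F3 | $s\to\Box(\Box u\to f)$ |
| dense | D1 | $(r\vee\varepsilon\vee\Box\rho)\to d$ |
| | D2 | $\varepsilon\to\Box d$ |
| | D3 | $\varepsilon\to\Box(s\to\Box(f\to d))$ |
| | D4 | $(s\wedge\varphi\wedge\Box(\rho\vee(s\wedge d\wedge\Box(\Diamond\varphi\to s))))\to d$ |

Only D4 contains a schematic variable, and it is vacuous unless both sym and dense are in $C$. For the six singletons and the two pairs of [1], the table simplifies to the systems given there.

For an $\varepsilon$-world $w$ with a successor, put $K(w)=R(x)$ for some $\varepsilon$-successor $x$ of $w$ if there is one, and $K(w)=R(w)$ otherwise.

**Lemma 3.** *In a nice model the following hold.*

1. *All $\rho$-worlds are reflexive and all $\varepsilon$-worlds are Euclidean. If $w\models c$, then $R(x)=R(w)$ for all $x\in R(w)$.*
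2. *Each of $s\wedge\Diamond c$, $\ \varepsilon\wedge(t\vee\Diamond f)$ and $\rho\wedge f$ implies $c$.*
3. *$K(w)$ is a clique containing $R(w)$, and it is the successor set of each $\varepsilon$-world in it. If $w$ or a member of $K(w)$ satisfies $c$, it is the successor set of each of its members. If it contains an $f$-world, it is a singleton and $w\models c\wedge\Diamond f$.*

*Proof.* (1) A dense functional world sees only reflexive worlds, so $e_0$-worlds are Euclidean. The claim about $c$ is immediate for $e_0\wedge t$. The other cases of $c_0$ give $R(w)=R(x)=\{x\}$ for some $x$. If an $s$-world $w$ sees a $c_0$-world $x$, then $w\in R(x)$, so $R(w)=R(x)$ and the claim passes from $x$ to $w$. Hence $\varepsilon$-worlds are Euclidean. For $\rho$, note that successors of Euclidean worlds, and transitive worlds on cycles, are reflexive.

(2) If an $s$-world $w$ sees a $c$-world $x$, then $R(w)=R(x)$ as before. Since $x\models c_0\vee\Diamond c_0$, we get $w\models\Diamond c_0$. The second implication follows from the definitions. If $w\models\rho\wedge f$, then $R(w)=\{w\}$, so $w$ satisfies $f\wedge r$, $\varepsilon\wedge\Diamond f$ or $f\wedge t\wedge\Diamond\Diamond\top$.

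(3) The successors of a Euclidean world form a clique, and Euclidean worlds that see each other have the same successors. The rest follows from (1) and (2). ∎

**Lemma 4.** *$\mathbf K_C$ is sound for harmonious models.*

*Proof.* The elimination axioms are clearly sound. A reflexive Euclidean world is symmetric, and a world that is reflexive or sees only reflexive worlds is dense. Together with Lemma 3, this gives R1, R2, S1–S3, T1, U2, F2, D1 and D2. For U1, a transitive successor of a symmetric world $w$ sees all of $R(w)$, and the other cases are immediate.

Let a symmetric world $v$ see $w$. If $w$ is transitive, it is reflexive. If $w$ is functional, then $R(w)=\{v\}$, so $w$ is symmetric, and it is Euclidean and dense when $v$ is reflexive. If all successors of $w$ are transitive, then so is $v$. Each $x\in R(w)$ is then seen by $v$, so it sees $v$ and everything reachable from $v$. Thus $w$ is symmetric and Euclidean. This gives R3, S4, U3, U4 and D3.

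In T2, a successor $w$ satisfying $\Box\varepsilon$ is reflexive, hence Euclidean, hence symmetric. Each $x\in R(w)$ is Euclidean and sees $w$, so $R(x)\subseteq R(w)$. In T3 and T4, every successor sees at most itself. For T4 this is because, by density, it is seen by an $(\varepsilon\wedge\Diamond f)$-world.

For F1 and F3, it remains to show that a Euclidean world satisfying $\Box u$ is functional. Let $x,y$ be successors, and let $z$ be an $f$-successor of $x$. Then $y$ sees $x$, and therefore $z$. By symmetry $z$ sees both $x$ and $y$, so $x=y$.

Finally, let $w$ satisfy the antecedent of D4, and let $x\in R(w)$ be irreflexive. Then $x$ is symmetric and dense, and $x\to w$ has a midpoint $y$. As $y\models\Diamond\varphi$, it is symmetric. So $w\to y\to x$. ∎

In Sections 5.2 and 5.3, $M=(W,R,\dots)$ is the canonical model of $\mathbf K_C$. With the constants read as nullary modalities, the elimination axioms and D4 are equivalent to Sahlqvist formulas. Such formulas are valid in the canonical frame of any normal logic containing them [2, Theorem 4.42]. So $M$ is nice. If ${\rm dense}\in C$, then making $\varphi$ true at $w$ alone in D4 gives:

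> $(\ast)$ Every $(s\wedge\neg d)$-world $w$ has a $\neg\rho$-successor $x$ such that, if $x\models s\wedge d$, the edge $x\to w$ has a $\neg s$-midpoint.

We use only niceness, $(\ast)$ and the truth of the other introduction axioms in $M$. Our task is to find a harmonious cover. Call a world or node *rigid* if it satisfies $\varepsilon\vee f$, and *flexible* otherwise.

### 5.2 Combinations that omit symmetry or density

Suppose that ${\rm sym}\notin C$ or ${\rm dense}\notin C$. We first build a cover $N_0$ step by step, postponing transitivity.

**Definition 5.** Start with one *root* over each world. In $\omega$ rounds, apply steps 1–3 once to each eligible node $v$ whose original $w$ has a successor, and apply step 4 once to each eligible edge. The nodes created have *parent* $v$.

1. If $v$ is flexible and not sealed, create two *children* over each $x\in R(w)$, with edges from $v$.
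2. If $v$ is an $(f\wedge\neg\varepsilon)$-node without a successor, create one *child* over the successor of $w$, with an edge from $v$.
3. Suppose $v$ is an $\varepsilon$-node that is neither a clique node nor an $f$-node that already has a successor.
   - Create *clique nodes* $x_1,x_2,x_3$ over each $x\in K(w)$, or only $x_1$ if $w\models c\wedge(f\vee\Diamond f)$. They are *sealed* if $w$ or a member of $K(w)$ satisfies $c$.
   - Let $Q$ consist of the new nodes and the current successors of $v$. Add all edges in $Q\times Q$.
   - If $w\models c$, add edges from $v$ to all of $Q$. Otherwise, for each $x\in R(w)$, add an edge from $v$ to $x_1$ and, unless $w\models f$, to $x_2$.
4. If $v$ is a flexible unsealed $d$-node with an edge to a node $z$ without a loop, create a *middle node* $m$ over a $\neg\varepsilon$-midpoint of $w\to\bar z$, with edges $v\to m\to z$.

Roots, children and middle nodes are *ordinary*. An ordinary node over $x$ is created with a loop iff $x\models\rho$, or $x$ is a reflexive $\varepsilon$-world and the parent is a $d$-node. Whenever an edge from an $s$-node is added, so is its reverse. The result is $N_0$. A node is *looped* if it has a loop in $N_0$.

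The midpoint required in step 4 exists. Indeed, this step occurs only if ${\rm sym}\notin C$. An edge into the unlooped node $z$ then comes from its parent or from an earlier use of step 4 with target $z$. So the parent of $z$ is a $d$-node, and $\bar z$ is not a reflexive $\varepsilon$-world. If $\bar z$ is reflexive, we can take $\bar z$ itself. Otherwise it has no $\varepsilon$-predecessor, and any midpoint will do.

**Lemma 5.** *$N_0$ is a cover with the following properties.*

1. *The original of a looped node satisfies $\rho$ or has an $\varepsilon$-predecessor. The original of a sealed node has a $c$-predecessor. A looped $f$-node is sealed or is a $c$-node.*
2. *$N_0$ is nice, except possibly for transitivity. All $c$-nodes and sealed nodes are transitive.*

*Proof.* Item 1 follows from the construction and Lemma 3.

Let $v$ be an ordinary $\varepsilon$-node over $w$. It is not a middle node, so its initial successors are itself, if it is looped, and its parent $p$, if $p$ is an $s$-node. Parents of ordinary nodes are unsealed $\neg\varepsilon$-nodes. An $s$-parent $p$ of $v$ satisfies $\rho$, so it is looped and, by Lemma 3(2), flexible. Also $\bar p\in K(w)$, so $\bar p$ sees $w$ and all of $K(w)$. By Lemma 3(2), none of these worlds satisfies $c$. Thus $Q$ lies over $K(w)$, and $p$ never joins a sealed clique.

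An edge from a new clique node to a node outside $Q$ is added in step 3 only if $v$ is an unlooped $s$-node. Then $w$ has no $\varepsilon$-successor. Moreover $w\not\models c$, since otherwise $w$ would be reflexive and so its own $\varepsilon$-successor. By Lemma 3(3), the new nodes are then flexible and unsealed.

It follows that a rigid or sealed clique node has successor set $Q$, and its original has successor set $K(w)$. If it is an $f$-node, then $Q$ is a singleton. The successors of $v$ lie in $Q$, and exhaust $Q$ if $v$ is looped or a $c$-node.

An ordinary $f$-node that is created with a successor has exactly one: itself, its $s$-parent, or the node $z$ of step 4. These cases exclude each other, because a looped ordinary $f$-node satisfies $c$. If such a node satisfies $\varepsilon$, that successor is looped.

So successor sets are mapped onto successor sets, $\varepsilon$-nodes are Euclidean, $f$-nodes are functional, and $c$-nodes and sealed nodes are transitive. Reflexivity and symmetry are built in. A $d$-node is Euclidean, sealed, or made dense by step 4. ∎

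Write $D(x)$ for the set consisting of a node $x$ and its descendants under the parent relation. Every descendant of $x$ is reachable from $x$.

**Lemma 6.**

1. *No step adds an edge between existing nodes, or makes an existing node newly reachable from a different existing node.*
2. *An unlooped node lies on a cycle of $N_0$ only if it or its parent is an $s$-node.*
3. *Suppose ${\rm dense}\notin C$, and $x$ is a child of $v$. Then $v$ is the only node outside $D(x)$ that is adjacent to $D(x)$. No edge leaves $D(x)$ unless $v$ is an $s$-node.*

*Proof.* (1) A step involves at most two existing nodes. In step 3 these are $v$ and its $s$-parent, which already see each other, and those that join $Q$ already have loops. In step 4 the new path runs parallel to an existing edge.

(2) Suppose ${\rm dense}\notin C$, and neither the node nor its parent is an $s$-node. Then all its successors are created by its own step, with no path back, and (1) applies. Suppose instead that ${\rm sym}\notin C$. By induction, all nodes on cycles are looped. This is clear for steps 1–3. A cycle using an edge between distinct nodes added in step 4 would mean that the unlooped node $z$ was already on a cycle.

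(3) The step for a node involves only that node, the new nodes and, in step 3, its $s$-parent. ∎

We now turn to transitivity. Nodes that are both symmetric and transitive need care, since everything reachable from them must see them.

A *hub* is an unsealed node satisfying $s\wedge t\wedge\Diamond\top\wedge\neg c$. Hubs are looped, and they exist only if ${\rm dense}\notin C$. A *zone* is a connected component, ignoring direction, of the subgraph of nodes reachable from hubs. No edge leaves a zone.

For a hub $h$, the set $H=R(\bar h)$ is closed under successors, contains $\bar h$, and consists of worlds that see $\bar h$. So $H$ is the set of worlds reachable from any one of its members. Hence all hubs of a zone have the same $H$, and the zone lies over $H$.

By Lemma 3(2), $H$ contains no $c$-world. Consequently a zone has no sealed nodes, its $t$-nodes are flexible, and its $(s\wedge t)$-nodes are hubs. Every node of a zone sees a hub in $N_0$, and its original has an $s$-predecessor. If $H$ contains an $f$-world, all hubs of the zone have the same original.

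**Definition 6.** The model $N$ is obtained from $N_0$ in three stages.

- Add an edge from each node of a zone to each hub of that zone.
- In each zone whose $H$ contains an $f$-world, identify all hubs.
- Add an edge from each $t$-node to each node now reachable from it.

**Lemma 7.** *$N$ is a nice cover. If an unlooped node is reflexive in $N$, then it satisfies $t\wedge\neg s$, and its parent is an $s$-node or lies in a zone.*

*Proof.* A transitive world sees everything reachable from it, so all new edges lie over edges of $M$. Thus $N$ is a cover, and its $t$-nodes are transitive. If ${\rm dense}\in C$ there are no zones, and each new edge has as a midpoint the penultimate node of the path that produced it.

In a zone, each hub sees and is seen by the whole zone. The other $s$-nodes and the rigid nodes are $\neg t$-nodes, so their only new successors are hubs. This preserves symmetry and Euclidicity, and the identification preserves functionality.

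Outside the zones, only $t$-nodes gain successors. Such a node that is rigid or an $s$-node is sealed or satisfies $c\vee\Box\Box\bot$. It was already transitive, so it gains nothing. Hence $N$ is nice.

Let $x$ be unlooped and reflexive in $N$. It is a $t$-node, and not an $s$-node, since it fails $\rho$. Suppose it has no $s$-parent. By Lemma 6(2) it lies on no cycle of $N_0$, so it must lie in a zone. It is thus reachable in $N_0$ from a hub, which cannot be in $D(x)$. So $x$ is not a root, and by Lemma 6(3) its parent lies in the zone. ∎

**Lemma 8.** *$N$ is harmonious.*

*Proof.* Let $v$ lie over $w$, let $X\in C$, and suppose $w\not\models\vartheta_X$. We show that $\Theta_X(v)$ fails in $N$. We use Lemma 6(1) throughout.

*Reflexivity.* By R1 and R2, $v$ is unlooped. If it were reflexive, Lemma 7 would make $w$ a $t$-world with an $s$-predecessor, contrary to R3.

*Symmetry.* By S1–S4, $w$ has a successor, and $v$ is not sealed, not a looped rigid node, and not an $f$-node with an $s$-parent. So the step for $v$ created, over each $x\in R(w)$, a successor that does not see $v$ in $N_0$.

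If $w$ has an $s$-predecessor, S4 lets us choose $x\models\neg t$. This successor gains only hubs, and $v$ is not a hub. Otherwise $v$ lies in no zone, and the successor has no path back to $v$ in $N_0$. It then has none in $N$.

*Euclidicity.* By U1 and U2, $w$ has a successor and $v$ is an unsealed $\neg\varepsilon$-node. Call $v$ *tied* if it is an $s$-node or lies in a zone. In that case U1 and U3 give $w$ a $\neg t$-successor.

Suppose $v$ is flexible. If it is tied, its two children over a $\neg t$-world do not see each other in $N$. If it is not tied, two children have no path between them in $N_0$, and by Lemma 6(3) the zones do not create one.

Suppose $v$ is an $f$-node. Then it is a $\neg d$-node, and it suffices to show that its successor $z$ is irreflexive. By U1, $\bar z\not\models\rho$. There are three cases, and Lemma 7 applies in each.

- If $z$ is the $s$-parent of $v$, then it is unlooped by U4.
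- If $z$ is a child of $v$, then it is unlooped, and it is a $\neg t$-node if $v$ is tied.
- If $v$ is a middle node, then $z$ is unlooped and there are no $s$-nodes.

*Functionality.* By F1 and F2, $w$ has a successor, and $v$ neither belongs to nor creates a clique made with single copies. So $v$ has two $N_0$-successors over each $x\in R(w)$. They are identified only if they are hubs of one zone and $x\models u$.

If $w\models\varepsilon$ or $v$ lies in a zone, then F1 or F3 gives an $x\not\models u$. If $v$ is sealed, it sees no hub. Otherwise $v$ has two children, and by Lemma 6(3) no zone contains both.

*Density.* Here ${\rm sym}\notin C$. By D1 and D2, $v$ is an unlooped $\neg\varepsilon$-node and $w$ has a $\neg\rho$-successor $x$. If $v$ is a middle node satisfying $f$, then its only successor is irreflexive by Lemma 7. Otherwise $v$ has an unlooped child over $x$, whose only $N_0$-predecessor is $v$. A midpoint in $N$ of the edge to this child would put $v$ on a cycle of $N_0$, contrary to Lemma 6(2).

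*Transitivity.* By T1 and T3, $w$ has a successor, fails $c$ and has no $c$-predecessor. In particular, $v$ is not sealed.

First suppose that $v$ sees a hub $h$ in $N_0$. Since hubs are flexible, the zone of $h$ has nodes over each $y\in H$ at arbitrarily great depth in the parent relation. Edges of $N_0$ change depth by at most two, so some of these nodes are not $N_0$-successors of $v$. Take $y=w$ if $v$ is in the zone. Otherwise take an $f$-world of $H$ if there is one, and any $y\in H$ if there is not. A sufficiently deep node over $y$ is then seen in $N$ by $h$ but not by $v$.

Now suppose that $v$ sees no hub. Then its successors are the same in $N$ as in $N_0$, so a failure of transitivity in $N_0$ suffices. We take the first case that applies.

- If $v$ is looped and flexible, then it has a child over $w$, whose children it does not see.
- If $v$ is looped and rigid, then $w$ is a reflexive $\varepsilon$-world and the successors of $v$ form an unsealed clique $Q$. By T2, $w$ has a $\neg\varepsilon$-successor $x$, which fails $f$ because $w\not\models c$. So $x_1\in Q$ has children outside $Q$.
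- If $v$ or its parent is an $s$-node, then the unlooped node $v$ lies on a cycle of length two.
- If $v$ is an $\varepsilon$-node, then for $x\in R(w)$ it sees $x_1$ but not $x_3$.
- If $v$ is a middle node satisfying $f$, then its only successor is unlooped and, by T3, has a successor.
- Otherwise $v$ has children. By T3 and T4, some $x\in R(w)$ has a successor, fails $\rho\wedge f$ and, if $w\models d$, fails $\varepsilon\wedge\Diamond f$. (Note that $\rho\wedge f$ implies $\varepsilon\wedge\Diamond f$.) A child of $v$ over $x$ is then not a looped $f$-node. So its step creates a successor, which $v$ does not see. ∎

### 5.3 Combinations that omit transitivity

Now suppose that $C$ contains sym and dense, but not tr. Cycles are harmless here, so we begin with a cover that has many edges. It will be in harmony at all rigid nodes, and we repair the flexible nodes afterwards.

Call a world *loopable* if it satisfies $\rho$ or has an $\varepsilon$-predecessor. The axioms give the following facts.

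- **(a)** An $f$-world with an $s$-predecessor satisfies $s$ (S4), and sees only that predecessor.
- **(b)** A reflexive $\varepsilon$-world satisfies $s$ (S3), hence $\rho$.
- **(c)** A loopable world is reflexive and satisfies $d$ (D1, D2). If it is rigid, it therefore satisfies $\varepsilon\wedge s\wedge\rho$.
- **(d)** $\varepsilon\wedge\Diamond f$ implies $f$ (F1).
- **(e)** An $(f\wedge\neg\varepsilon)$-world fails $d$. So it has a $\neg\rho$-successor (D1), and no loopable $s$-predecessor (D1, D3).

**Definition 7.** The nodes of $N_1$ over $w$ are the *looped* nodes $(w,1,i)$, if $w$ is loopable, and the *unlooped* nodes $(w,0,i)$, if $w\not\models\rho$. Here $i\in\mathbb Z$.

For each rigid $w$ with a successor, fix $w^+\in R(w)$. Put $g(w,a,i)=(w^+,b,j)$, where $b=1$ iff $w\models\varepsilon$, and

$$j=\begin{cases} i&\text{if }w\models f\wedge\rho,\\ 1-i&\text{if }w\models s\wedge f\wedge\Diamond f\wedge\neg\rho,\\ i+1&\text{otherwise.}\end{cases}$$

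There is an edge $v\to z$ iff $\bar v$ sees $\bar z$ and none of the following *exclusions* applies.

1. $v=z$ and $v$ is unlooped.
2. $v$ is an $\varepsilon$-node and $z$ is unlooped.
3. $v$ is an $f$-node and $z\ne g(v)$.
4. $v$ is an $s$-node, $z$ is an $f$-node and $v\neq g(z)$.
5. $z$ is a rigid $\neg s$-node and $v=g(z)$.

By (e), $g(v)$ is a node. By (c), the nodes over a rigid world are all looped or all unlooped. In the first case of the definition, $g(v)=v$ is looped. In the second, $w^+$ also falls under that case by (a), and $g(g(v))=v\ne g(v)$. In both cases $v$ and $g(v)$ are $s$-nodes. In the third case neither $g(v)$ nor $g(g(v))$ equals $v$.

By (d), a rigid $s$-world with an $f$-successor falls under one of the first two cases. It follows that $v\to g(v)$ is always an edge, and that the reflexive nodes are exactly the looped ones.

Call a cover *tidy* if it is nice, its reflexive nodes lie over loopable worlds, and its rigid nodes are in harmony.

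**Lemma 9.** *$N_1$ is a tidy cover.*

*Proof.* Let $v$ lie over $w$, and let $x\in R(w)$. We find a successor of $v$ over $x$. If $v$ is an $f$-node, take $g(v)$.

Otherwise, suppose first that $w\models s$ and $x\models f$. Then $x^+=w$. If $x\models\varepsilon$, then $w\models\rho$, and if not, then $w$ is not loopable by (e). Either way, $v=g(z)$ for some $z$ over $x$. By (a) and (d), no exclusion applies to $v\to z$.

In the remaining case, exclusions 3 and 4 do not apply. We avoid exclusion 2 by using looped nodes over $x$ if $w\models\varepsilon$. Exclusions 1 and 5 rule out finitely many nodes, so infinitely many successors remain. Thus $N_1$ is a cover.

The $r$-nodes are reflexive and the $f$-nodes are functional. Let an $s$-node $v$ see $z$. If $z$ is an $\varepsilon$-node, then $v$ satisfies $\rho$ and is looped. Exclusions 3 and 4 for $z\to v$ are ruled out by the absence of exclusions 4 and 3 for $v\to z$. Exclusions 1 and 5 plainly do not apply, so $z$ sees $v$.

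The successors of an $\varepsilon$-node are looped. Either there is at most one, or by (d) none is an $f$-node. By (c) they form a clique.

For density, let a $d$-node $v$ over $w$ see $z$. We may assume that both are unlooped. Then $v\neq z$ and $v$ is flexible. We claim that $w\to\bar z$ has a $\neg\varepsilon$-midpoint $y$ such that, if $w\models s$, then $y\not\models f$, and if moreover $\bar z\models f$, then $y\not\models s$.

- Suppose $w\models s$ and $\bar z\models f$. Then $\bar z$ satisfies $s$ and sees only $w$. It fails $\varepsilon$, and hence $d$, because $w\not\models\rho$. Applying $(\ast)$ to $\bar z$ gives a $\neg s$-midpoint $y$. It fails $f$ by (a), and $\varepsilon$ by D2.
- Otherwise, if $\bar z$ is reflexive, take $y=\bar z$. It fails $\varepsilon$ by (b).
- Otherwise take any midpoint. It fails $\varepsilon$, as $\bar z$ is irreflexive. If $w\models s$ and $y\models f$, then $\bar z=w$ would be reflexive.

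We now find a midpoint $m$ over $y$.

- If $y\models f$, take $m$ with $g(m)=z$. Then $m$ sees $z$. Also $v$ sees $m$, since $v$ is a flexible $\neg s$-node and $v\ne z$.
- If $y$ is a flexible $s$-world and $\bar z\models f$, take $m=g(z)$. By (a), $z$ is an $s$-node, so $m$ sees $z$. As $v$ is not an $s$-node, $v\ne m$, and $v$ sees $m$.
- Otherwise only exclusions 1 and 5 can apply to $v\to m\to z$, and all but finitely many $m$ will do.

So $N_1$ is nice. By R1 and R2, if ${\rm ref}\in C$ then all reflexive nodes satisfy $r$. Now let $v$ be rigid, and consider the other constants in the language. If $v$ fails $s$, then $g(v)$ exists by S1 and does not see $v$. If $v$ fails $e$ or $d$, then it fails $\varepsilon$ by U1 or D1, so it has exactly one successor, which is irreflexive. If $v$ fails $f$, then by F1 and the first part of the proof it has infinitely many successors. ∎

Two disjoint tidy covers can be *glued* by identifying a flexible node of one with a flexible node of the other. We require that the two nodes have the same original and are both reflexive or both irreflexive.

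The result is tidy. Indeed, flexible nodes need at most reflexivity, symmetry and density, and the subgraph on a rigid node and its successors is unchanged.

A failure of any of the five properties in either part also persists. For density, note that a path of length two through the other part begins and ends at the glued node, whereas an edge without a midpoint is not a loop.

**Lemma 10.** *Let $v$ be a flexible node of a tidy cover, let $X\in C\setminus\{{\rm ref}\}$, and suppose $v\not\models\vartheta_X$. Then some tidy cover has a node that can be glued to $v$ and at which $\Theta_X$ fails.*

*Proof.* We may assume that $v$ is in $N_1$, which has a node with the same original $w$ and the same reflexivity. By S1, U1, F1 or D1, $w$ has a successor. By the proof of Lemma 9, $v$ has a successor other than itself. For Euc and func, it therefore suffices to glue two copies of $N_1$ at $v$.

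For the other two properties, take disjoint copies $A$ and $B$ of $N_1$. To *link* a flexible $\neg s$-node is to give it, in addition, the successors of its twin in the other copy. This preserves tidiness, since the twin's midpoints serve for the new edges. For sym, link $v$. Its new successors do not see it.

For dense, $w$ is not loopable by (c), so all nodes over $w$ are irreflexive. Choose a $\neg\rho$-successor $x$ of $w$, using $(\ast)$ if $w\models s$ and D1 otherwise. Let $b\in B$ be an unlooped node over $x$. If $w\not\models s$, add an edge from a node $a\in A$ over $w$ to $b$.

Suppose $w\models s$. Then $x\not\models\varepsilon$, since $w\not\models\rho$. We add both $a\to b$ and $b\to a$, with the following adjustments.

- If $x\models f$, let $b$ instead be a new node over $x$, with no other edges. By (a) and (e), it is in harmony.
- If $x\models d$, then $x$ is flexible and $b\to a$ needs a midpoint. Put $m=b$ if $x\not\models s$. Otherwise let $m\in B$ be a successor of $b$ over the $\neg s$-midpoint given by $(\ast)$, which is flexible by (a) and D2. In both cases $\bar m$ sees $w$. Choose $a$ among the successors of the twin of $m$, and link $m$. If $m=b$, the twin's density supplies the midpoint. Otherwise $m$ is a midpoint.

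In every case the result is tidy, and $a\to b$ is the only edge that leaves $A$. As $a$ and $b$ are irreflexive, this edge has no midpoint. ∎

**Lemma 11.** *$M$ has a harmonious cover.*

*Proof.* Start with $N_1$. For each flexible node $v$ and each $X\in C\setminus\{{\rm ref}\}$ with $v\not\models\vartheta_X$, glue on a fresh copy of the cover from Lemma 10. Repeat this for $\omega$ rounds. The union is tidy, and every failure of a property persists in it. By R1 and R2, tidiness takes care of reflexivity. So all nodes are in harmony. ∎

### 5.4 The classification

For several agents, we use the union of the systems $\mathbf K_{C_a}$, each written with the modality and constants of its own agent.

*Proof of Theorem 1.* (1) Soundness follows from Lemma 4. Let $M$ be the canonical model of the union. Its reduct to an agent $a$ has all the properties used in Sections 5.2 and 5.3. By Lemma 8 or Lemma 11, this reduct has a harmonious cover $N_a$.

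We combine these covers by the usual construction for fusions (cf. [10]). Begin with one node over each world. Whenever a node does not yet belong to a copy of $N_a$, attach a fresh copy by identifying that node with one over the same world. After $\omega$ rounds, the $a$-reduct of the result is a disjoint union of copies of $N_a$, for every $a$. Give each node the atoms and constants of its original. This is a harmonious cover of $M$, so it satisfies every consistent set of formulas at some node.

(2) Apply the proof of Corollary 1 to an agent that has all three properties. In $F_n$ and $N$, make the other agents' relations empty, and give their constants the values that they have at a world without successors. ∎

## 6 Axioms for path inclusions

For an agent $a$ and a possibly empty word $\sigma=b_1\cdots b_k$ of agents, let $\Theta_{a,\sigma}(w)$ say that every world reached from $w$ along a $\sigma$-path is an $a$-successor of $w$. We call this a *path inclusion*. Its elimination axiom is

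$$\vartheta_{a,\sigma}\to(\Box_a\varphi\to\Box_{b_1}\cdots\Box_{b_k}\varphi).$$

These are local forms of the conditions of context-free grammar logics [6]. The empty word gives reflexivity, the word $aa$ gives transitivity, and a single letter gives the superset property of [1]. Fix a finite set $C$ of path inclusions.

**Definition 8.** A *profile* for $(a,\sigma)\in C$ is a sequence $P=(C_0,\dots,C_k)$ of subsets of $C$. Its *closure* is the least frame on $\{0,\dots,k\}$ that has a $b_i$-edge from $i-1$ to $i$ for $1\le i\le k$, and in which each $i$ has all properties in $C_i$. The profile is *open* if its closure has no $a$-edge from $0$ to $k$. Put

$$\nu_i=\bigwedge_{X\in C\setminus C_i}\neg\vartheta_X,\qquad \chi_P=\nu_0\wedge\Diamond_{b_1}(\nu_1\wedge\Diamond_{b_2}(\cdots\wedge\Diamond_{b_k}\nu_k)).$$

The introduction axiom for $(a,\sigma)$ is

$$\Big(\bigwedge_{P\text{ open}}\neg\chi_P\Big)\to\vartheta_{a,\sigma}.$$

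This axiom contains no atoms, has modal depth at most $k$, and can be computed from $C$.

**Theorem 2.** *For every finite set $C$ of path inclusions, **K** with the elimination and introduction axioms for $C$ is sound and strongly complete for harmonious models.*

*Proof.* Suppose that $\Theta_{a,\sigma}$ fails at $w_0$ in a harmonious model, as witnessed by a path $w_0,\dots,w_k$. Let $C_i$ be the set of properties in $C$ that hold at $w_i$. The map $i\mapsto w_i$ sends all edges of the closure to edges. So this profile $P$ is open, and $w_0\models\chi_P$. This proves soundness.

For completeness we close an unravelling, as in [1] and, for global Horn conditions, in [7]. The canonical model is nice, as the elimination axioms are Sahlqvist formulas. Unravel it from each world, and add the least set of edges that gives every $\vartheta_X$-node the property $\Theta_X$. By niceness, every added edge lies over an edge. So we obtain a nice cover.

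By induction, every edge leads from a node to itself or to a descendant. A path between two nodes therefore stays on the tree path between them. By a second induction, every edge between two nodes of a tree path is obtained by closing that path alone.

Now let $v\not\models\vartheta_{a,\sigma}$. By the introduction axiom, $\bar v\models\chi_P$ for some open $P$. So there is a $\sigma$-path $v=v_0,\dots,v_k$ in the tree such that all constants true at $v_i$ belong to properties in $C_i$. The closure of this path is contained in the closure of $P$. Hence there is no $a$-edge from $v$ to $v_k$, and $\Theta_{a,\sigma}(v)$ fails. ∎

## 7 Conclusion

For the six single-agent properties of [1], the only obstacle to a finite axiomatization is the presence of symmetry, transitivity and density for the same agent. All other combinations are axiomatized by one table, in which a single introduction axiom contains a schematic variable. For path inclusions, the axioms for any finite combination can be generated mechanically.

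We have not treated combinations in which superset occurs together with symmetry, Euclidicity, density or functionality. Nor have we given explicit infinite axiomatizations for the eight exceptional combinations. Both are natural next steps.
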